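# FedFlat: The Price of Reducing Federated Bilevel, Minimax, and Compositional Optimization to a Single Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested federated problems are solved by dedicated algorithms such as FedNest. We ask whether each client could instead rewrite its objectives as one loss, possibly in more variables, so that an ordinary federated minimizer solves the problem. We determine the price of such a reduction. Consider quadratic bilevel, minimax, or compositional problems in dimension $d$ whose outer objective has condition number at most $1+\kappa^2$. Smooth reductions with relative error $\epsilon$ need $\Theta(\min\{d^2,\ d\kappa\log(1/\epsilon)\})$ variables, and we find the leading constant in high dimension. The lower bound allows nonconvex losses and any number of adaptive solver calls. Our reduction, FedFlat, attains it with one call. We also prove a tight trade-off below $d^2$ variables: with $R$ calls, the heterogeneity or sensitivity of the rewritten problems must be exponential in $\kappa\log(1/\epsilon)/R$. The upper bound on the number of variables extends to non-quadratic problems.

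## 1 Introduction

Most federated learning (FL) methods, including FedAvg (McMahan et al., 2017) and SCAFFOLD (Karimireddy et al., 2020), minimize an average of client losses. Hyperparameter tuning, adversarial training, and policy evaluation have a different form, because their outer objective depends on the solution of an inner problem shared by all clients. Tarzanagh et al. (2022) introduced FedNest for these nested problems. It alternates between an inner solver and an outer step driven by a federated hypergradient estimate.

That work observes that the known reductions of bilevel problems to a single level are hard to solve. It leaves open whether this is unavoidable. In cross-device FL the question has a precise meaning. A client knows only its own functions, so it must construct its new loss from those alone. It may add auxiliary variables, and the server may post-process the minimizer. If a few extra vectors sufficed, existing single-level methods and their guarantees would transfer to nested FL at once.

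The obvious bounds are far apart. A quadratic minimax problem with $d$ variables per player is solved by $2d$ linear equations whose coefficients are client averages. The obvious way to turn it into a minimization is to average all the coefficients, which takes about $d^2$ variables. This is as expensive as the Hessian exchange that FedNest is designed to avoid.

**Contributions:** We close this gap for the reductions of Definition 2.1. Table 1 summarizes the bounds.

- **The number of variables.** Relative error $\epsilon$ costs $\Theta(\min\{d^2,d\kappa\log(1/\epsilon)\})$ variables. The lower bound counts variables over all solver calls. In the worst case, an exact single-level solve is therefore worth no more than plain averaging of as many numbers.
- **FedFlat.** One call on a well-conditioned quadratic matches the lower bound, including its leading constant.
- **Calls versus heterogeneity.** Let $\Lambda$ bound the heterogeneity and sensitivity of the rewritten problems. Below $d^2$ variables, $R$ calls require $R\log(3\Lambda)=\Omega(\kappa\log(1/\epsilon))$. A variant, Light-FedFlat, attains the whole trade-off.
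- **General nested problems.** We give a one-call reduction for non-quadratic problems with a strongly convex outer objective. It yields tight bounds for bilevel, minimax, and compositional classes.

| Resource | Necessary | Sufficient |
|---|---|---|
| Variables, as $d\to\infty$ | $(1-o(1))\,\frac d\theta\log\frac1{8\epsilon}$, any number of calls | $\frac d\theta\log\frac2\epsilon+2d$, one call |
| Variables, $\epsilon=0$ | $d^2$ | $d^2+d$ |
| Calls, below $d^2$ variables | $\Omega\big(\frac{\kappa\log(1/\epsilon)}{\log 3\Lambda}\big)$ | $O\big(1+\frac{\kappa\log(1/\epsilon)}{\log\Lambda}\big)$ |

*Table 1: Cost of single-level reductions for the family $\mathcal Q(d,\kappa)$ of Example 1. Here $\theta=\operatorname{arcsinh}(1/\kappa)\asymp1/\kappa$. The last upper bound uses $O(d\kappa\log(1/\epsilon))$ variables.*

## 2 Single-Level Reductions & FedFlat

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. For a vector $w=(w_1,w_2,\dots)$ in blocks, $w_{<j}$ lists the blocks before $w_j$. Throughout, $\kappa\ge1$ and $\theta:=\operatorname{arcsinh}(1/\kappa)$, so that $0.88/\kappa\le\theta\le1/\kappa$. The Chebyshev polynomial of degree $l$ is $T_l$.

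### 2.1 Preliminaries on Federated Nested Optimization

A client $u$ from a class $\mathcal U$ holds functions $f_u,g_u$ on $\mathbb R^{d_1}\times\mathbb R^{d_2}$. A *population* $P$ is a finitely supported probability distribution on $\mathcal U$. A subscript $P$ denotes the average over $P$, as in $f_P=\sum_uP(u)f_u$. The nested problem is

$$
x_P^*=\arg\min_x\ \Phi_P(x):=f_P(x,y_P^*(x)),\qquad y_P^*(x)=\arg\min_y\ g_P(x,y).\tag{1}
$$

Minimax problems have $g_u=-f_u$. Compositional problems have $f_u=f_u(y)$ and $g_u=\frac12\|y-r_u(x)\|^2$.

As is usual for linearly convergent methods, we measure error relative to the residual at the starting point:

$$
\Delta_P:=\max\{\|\nabla\Phi_P(0)\|,\ \|\nabla_yf_P(0,0)\|,\ \|\nabla_yg_P(0,0)\|\}.
$$

**Example 1 (The family $\mathcal Q(d,\kappa)$).** A client is a pair $u=(M_u,b_u)\in\mathbb R^{d\times d}\times\mathbb R^d$ with $\|M_u\|\le\kappa$ and $\|b_u\|\le1$. Its functions take one of three forms.

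- *Bilevel:* $f_u=\frac12\|x\|^2+\frac12\|y\|^2-b_u^\top x$ and $g_u=\frac12\|y\|^2-y^\top M_ux$.
- *Minimax:* $f_u=\frac12\|x\|^2+y^\top M_ux-\frac12\|y\|^2-b_u^\top x$.
- *Compositional:* $r_u(x)=(x,M_ux)$ and $f_u(y_1,y_2)=\frac12\|y_1\|^2+\frac12\|y_2\|^2-b_u^\top y_1$.

All three forms give

$$
x_P^*=(I+M_P^\top M_P)^{-1}b_P,\qquad\Delta_P=\|b_P\|.\tag{2}
$$

Up to scaling and the position of the linear term, the minimax form is the synthetic benchmark of Tarzanagh et al. (2022, Section 4.3) with general coupling matrices.

Our lower bounds use only (2). They also apply when the outer functions must be Lipschitz, as in the analysis of FedNest. To see this, replace the two squared norms in the bilevel $f_u$ by smooth convex Lipschitz functions that agree with them on the ball of radius $2$. This leaves (2) unchanged.

**Assumptions.** The general upper bound uses the following conditions, which Example 1 satisfies.

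**Assumption A (Client objectives).** There are $\ell,\mu_g>0$ such that:

- **(A1)** Every $f_u$ and $g_u$ is $C^2$ with Hessian of norm at most $\ell$, and $\nabla_y^2g_u\succeq\mu_gI$.
- **(A2)** One of the following holds throughout $\mathcal U$: (i) $\nabla^2g_u$ is $\ell$-Lipschitz and $\|\nabla_yf_u\|\le\ell$; (ii) $g_u$ is quadratic; (iii) $g_u=-f_u$.

**Assumption B (Outer conditioning).** Every $\Phi_P$ is $1$-strongly convex with a $(1+\kappa^2)$-Lipschitz gradient.

### 2.2 Single-Level Reductions

The server may call a single-level solver $R$ times. Call $j$ minimizes an average of client losses over a block $w_j$, and these losses may depend on the results of earlier calls.

**Definition 2.1.** A *reduction* with $R$ calls and $k=k_1+\dots+k_R$ variables consists of losses $L_{j,u}(w_1,\dots,w_j)$ with $w_j\in\mathbb R^{k_j}$, a differentiable decoder $\psi:\mathbb R^k\to\mathbb R^{d_1}$, and a solution $w(P)\in\mathbb R^k$ for each population, such that:

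- **(R1)** Each gradient $V_{j,u}:=\nabla_{w_j}L_{j,u}$ is continuously differentiable.
- **(R2)** At $w(P)$ we have $V_{j,P}=0$ and $\nabla^2_{w_j}L_{j,P}\succ0$ for all $j$.
- **(R3)** On the simplex of populations over any finite set of clients, $w(P)$ is continuous.

The reduction is *$\epsilon$-accurate* if $\|\psi(w(P))-x_P^*\|\le\epsilon\Delta_P$ for all $P$.

For strongly convex losses, the successive minimizers satisfy (R2) and (R3). The definition also permits nonconvex losses with spurious local minima. It puts no bound on any derivative, and the losses may depend on $u$ arbitrarily. A round that averages $C^1$ messages $a_u(w_{<j})$ is the call with loss $\frac12\|w_j-a_u(w_{<j})\|^2$.

The number of variables is not the only cost. Guarantees for FedAvg deteriorate with the dissimilarity of client gradients, and solver errors are amplified by later calls and by the decoder.

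**Definition 2.2.** For $\Lambda\ge1$, a reduction is *$\Lambda$-bounded* if the following hold at $w(P)$, for all $P$, all $j$, and all $u$ in the support of $P$:

$$
\nabla^2_{w_j}L_{j,P}\succeq I,\qquad\|V_{j,u}\|\le\Lambda,\qquad\|\partial V_{j,P}/\partial w_{<j}\|\le\Lambda,\qquad\|D\psi\|\le\Lambda .
$$

The first condition fixes the scale of the losses. The second bounds the gradient dissimilarity, since $V_{j,P}=0$.

**Remark 2.1.** Two features of the model are essential.

1. The solver minimizes. If (R2) asked only for an invertible Hessian, the minimax objective in Example 1 would be an exact reduction with $2d$ variables.
2. The same rule serves populations of every size. For $m$ indexed clients, let $F_i(x,y)=(x+M_i^\top y-b_i,\ y-M_ix)$. The losses $\|F_i(x,y)-p_i\|^2$ with $p_m:=-\sum_{i<m}p_i$ are exact, but they use $2md$ variables.

### 2.3 Key Challenge: Minimization Produces Only Real Poles

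Consider populations whose mean matrix is $tM$, for $t\in[-1,1]$. By (2), the solution responds to a small change in $b_P$ through the matrix $(I+t^2M^\top M)^{-1}$. If $\|M\|=\kappa$, this function of $t$ has poles at $\pm i/\kappa$.

Now suppose that a reduction has the same solution $w$ along this segment. Its response is then governed by the inverse of a Hessian that is symmetric, positive definite, and affine in $t$. Such an inverse has only real poles, at most $k$ of them, and all lie outside $[-1,1]$. The reduction must imitate two nearby imaginary poles with distant real ones.

We prove that such a segment always exists when $k<d^2$. Moreover, $M$ can be chosen so that its top singular value has multiplicity at least $d-\sqrt k$. The imitation must then succeed in that many directions at once, and each direction costs about $\kappa\log(1/\epsilon)$ poles.

### 2.4 Proposed Reduction: FedFlat

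FedFlat creates real poles by reversing the sign of $\|y\|^2$ in the minimax objective and weakening the coupling. It does so at $p$ different strengths and extrapolates to the original problem. Fix $p\in\mathbb N$ and $\sigma\in(0,1]$, and set

$$
s_j:=\sqrt{\sigma(p+j)/(4p)},\qquad j=1,\dots,p .
$$

The extrapolation weights come from a classical Chebyshev–Markov rational function.

**Lemma 2.1.** There are reals $c_0,\dots,c_p$ such that $Z(\lambda):=c_0+\sum_{j=1}^pc_j/(1-s_j^2\lambda)$ satisfies $|Z|\le1$ on $[0,1]$ and

$$
Z_0:=Z(-\kappa^{-2})=\cosh\Big(2\sum_{j=1}^p\operatorname{artanh}\sqrt{\tfrac{1-s_j^2}{1+\kappa^2}}\Big).\tag{3}
$$

If $\sigma=1$, then $\max_j|c_j|\le e^{O(p)}$, with an absolute implied constant.

> **Algorithm 1: FedFlat**
>
> 1. Client $u$ forms the following loss in $w=(x_j,y_j)_{j=1}^p\in\mathbb R^{2pd}$:
> $$L(w;M_u,b_u)=4\sum_{j=1}^p\Big(\tfrac12\|x_j\|^2+\tfrac12\|y_j\|^2-\tfrac{s_j}\kappa\,y_j^\top M_ux_j-b_u^\top x_j\Big).\tag{4}$$
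> 2. A single-level solver minimizes the average loss.
> 3. The server returns $\sum_{j=1}^p\hat c_jx_j$, where $\hat c_j:=-c_j/\big(Z_0(1+\kappa^2/s_j^2)\big)$.

Since $s_j\le1/\sqrt2$, the Hessian of (4) lies between $I$ and $7I$.

### 2.5 Light-FedFlat: Smaller Constants via More Calls

The weights in Algorithm 1 can be exponentially large in $p$. Light-FedFlat keeps $p$ small and combines $R$ calls through a Chebyshev recurrence. Take $\sigma=1$ and define $\gamma_0,\dots,\gamma_{R-1}$ by

$$
G(v):=\frac{1-T_R(v)/T_R(Z_0)}{\kappa^2(1-v/Z_0)}=\sum_{l=0}^{R-1}\gamma_lT_l(v).\tag{5}
$$

> **Algorithm 2: Light-FedFlat**
>
> 1. Minimize the average of (4), and set $z_0=\kappa^2\sum_j\hat c_jx_j$.
> 2. For $l=0,\dots,R-2$, minimize the average of $L(w^l;M_u,z_l)+\frac12\|x_0^l-z_l\|^2$ over new variables $x_0^l$ and $w^l=(x_j^l,y_j^l)_{j=1}^p$. Set $z_1=\sum_{j=0}^pc_jx_j^0$ if $l=0$, and $z_{l+1}=2\sum_{j=0}^pc_jx_j^l-x_0^{l-1}$ otherwise.
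> 3. Return $\sum_l\gamma_lz_l$.

## 3 Complexity Analysis of Single-Level Reductions

We now state the main results. Appendices A–C contain the proofs.

**Theorem 3.1 (Variables).** Consider the family $\mathcal Q(d,\kappa)$.

(a) Every $\epsilon$-accurate reduction with $k<d^2$ variables, and any number of calls, satisfies

$$
\epsilon\ \ge\ \frac18\exp\Big(-\frac{\theta k}{d-\lfloor\sqrt k\rfloor}\Big).
$$

(b) For each $p$ and all sufficiently small $\sigma$, FedFlat uses one call and $k=2pd$ variables, and is $\epsilon$-accurate with $\epsilon=2\exp(-\theta k/d)$.

Hence, for $0\le\epsilon\le1/16$, the least number of variables is $\Theta(\min\{d^2,\ d\kappa\log(1/\epsilon)\})$.

The exponents in (a) and (b) agree to first order whenever $k=o(d^2)$. For example, with $d=10^6$, $\kappa=10$, and $\epsilon=10^{-3}$, the least number of variables lies between $48d$ and $78d$.

Extra calls thus save no variables to leading order. The next theorem shows what they do save.

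**Theorem 3.2 (Calls versus heterogeneity).** Consider $\mathcal Q(d,\kappa)$ with $\kappa\ge4$, and let $0<\epsilon\le1/16$.

(a) Every $\epsilon$-accurate, $\Lambda$-bounded reduction with $R$ calls and fewer than $d^2$ variables satisfies

$$
(R+1)\log(3\Lambda)\ \ge\ \frac\kappa8\log\frac1\epsilon .
$$

(b) There is an absolute constant $C$ with the following property. For every $\Lambda\ge C$, Light-FedFlat can be made $\epsilon$-accurate and $\Lambda$-bounded with

$$
R\le1+\frac{C\kappa\log(1/\epsilon)}{\log\Lambda},\qquad k\le Cd\kappa\log\frac1\epsilon .
$$

In particular, a one-call reduction has $3\Lambda\ge\epsilon^{-\kappa/16}$ even if it uses $d^2-1$ variables. With $d^2+d$ variables, averaging the coefficients is exact and has $\Lambda=O(\kappa\sqrt d)$. So a one-call reduction is either as large as a Hessian or has constants exponential in $\kappa$. This statement concerns the constants that enter black-box guarantees. It is not a running-time bound for every solver.

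**Theorem 3.3 (General nested problems).** Under Assumptions A and B, for every $\epsilon\in(0,1)$ there is an $\epsilon$-accurate one-call reduction with smooth strongly convex client losses, a linear decoder, and

$$
k\le(d_1+2d_2)\,\big\lceil4\sqrt{1+\kappa^2}\,\big\rceil\,\big\lceil\log_2(2/\epsilon)\big\rceil .
$$

The count depends on the inner problem only through its dimension and $\kappa$. A reduction can absorb the inner loop and the inverse-Hessian loop of FedNest at no cost in variables. By Theorem 3.1, it must still pay for every step of an accelerated outer loop.

In the corollaries below, $0<\epsilon\le1/16$ and all client functions are $C^2$.

**Corollary 3.1 (Bilevel).** Let $d_1=d_2=d$ and $\kappa_g\ge2$. Consider all clients with $I\preceq\nabla^2f_u\preceq2I$ and quadratic $g_u$ satisfying $\nabla_y^2g_u\succeq I$ and $\|\nabla^2g_u\|\le\kappa_g$. If $d\ge\kappa_g\log(1/\epsilon)$, the least number of variables is $\Theta(d\kappa_g\log(1/\epsilon))$.

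### 3.1 Minimax Federated Learning

The hypergradient of a minimax problem has no indirect component. This does not make the reduction cheaper.

**Corollary 3.2 (Minimax).** Let $d_1=d_2=d$ and $\kappa_f\ge2$. Consider all $f_u$ that are $1$-strongly convex in $x$ and $1$-strongly concave in $y$, with $\|\nabla^2f_u\|\le\kappa_f$. If $d\ge\kappa_f\log(1/\epsilon)$, the least number of variables is $\Theta(d\kappa_f\log(1/\epsilon))$.

### 3.2 Compositional Federated Learning

The cost persists when the inner problem only computes an average.

**Corollary 3.3 (Compositional).** Consider all clients with $I\preceq\nabla^2f_u\preceq2I$ on $\mathbb R^{2d}$ and $r_u(x)=(x,M_ux)$, where $\|M_u\|\le\kappa$. If $d\ge\kappa\log(1/\epsilon)$, the least number of variables is $\Theta(d\kappa\log(1/\epsilon))$.

## 4 Related Work

**Federated nested optimization.** The successors of FedNest lower its communication and sample costs with new nested algorithms (Xiao & Ji, 2023; Huang et al., 2023; Yang et al., 2023). Penalty methods (Kwon et al., 2023) remove the inverse Hessian. Their objective subtracts the optimal inner value, so it is not an average of client losses. The underlying difficulty, that the square of an average differs from the average of squares, is the double-sampling problem of reinforcement learning (Baird, 1995).

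**Lower bounds for optimization.** The quantity $\kappa\log(1/\epsilon)$ is a known lower bound on gradient queries for saddle-point problems (Zhang et al., 2022). It also bounds the number of matrix-vector products needed for linear systems (Dereziński et al., 2026; Shamir, 2026). Distributed lower bounds typically restrict iterates to spans of local information (Arjevani & Shamir, 2015; Luo et al., 2026). Those results do not cover reductions, in which one call minimizes an arbitrary client-designed loss exactly. Counting smooth real-valued messages for exact computation goes back to Abelson (1980) and Luo & Tsitsiklis (1993).

**Elicitation complexity.** The closest literature asks how many variables an expected loss needs for its minimizer to determine a statistic exactly (Lambert et al., 2008; Frongillo & Kash, 2021). Up to regularity conditions, this is our case $R=1$, $\epsilon=0$. The general lower bounds there count the linear equations needed to stay within a level set (Ramaswamy & Agarwal, 2016; Finocchiaro et al., 2021). For Example 1 they cannot exceed $2d$. Jia (2026) passes this barrier by showing that the $n$-th central moment needs $n$ variables, although two equations identify it. That gap disappears with a second call, since one can compute the mean first. To our knowledge, Theorem 3.1 is the first bound beyond equation counting that survives both approximation and adaptive calls.

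**Techniques.** We use several classical ideas.

- The rational functions in Lemma 2.1 are treated by Borwein et al. (1994).
- Lemma B.3 applies a Bernstein–Walsh argument (Walsh, 1935) to a determinant.
- Friedland & Loewy (1976) show that large linear spaces of symmetric matrices contain a matrix with a multiple top eigenvalue. Lemma B.1 is a nonlinear analogue. Its proof appends a constraint to a test map, as in Blagojević et al. (2014).
- Appendix C combines the rapidly decreasing weights of lexicographic optimization with the finite-difference hypergradient of Kwon et al. (2023).

## 5 Conclusions

Federated nested problems can be rewritten, client by client, as one strongly convex minimization. The rewriting needs about as many variables as an accelerated outer method would communicate in total. Unless it is as large as a Hessian, its constants are exponential in $\kappa$, and additional calls reduce them at the rate given by Theorem 3.2.

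The lower bounds rely on differentiability, nondegenerate minimizers, and relative error. We have not proved them for nonsmooth or randomized reductions, or for a fixed additive error. The tight bound when $d_1$ and $d_2$ are very different is also open.

---

# APPENDIX

Appendix A analyzes the two constructions for $\mathcal Q(d,\kappa)$. Appendix B proves the lower bounds. Appendix C treats general nested problems and the corollaries.

## A Proofs for FedFlat and Light-FedFlat

### Proof of Lemma 2.1

Let $\nu_j=\sqrt{1-s_j^2}$, and define

$$
E_\pm(\lambda)=\prod_{j=1}^p\big(\sqrt{1-\lambda}\pm i\nu_j\sqrt\lambda\big),\qquad N=\tfrac12(E_+^2+E_-^2).
$$

The function $N$ is a real form of degree $2p$ in $(\sqrt{1-\lambda},\sqrt\lambda)$. It is even in the second argument, hence also in the first. So $N$ is a real polynomial in $\lambda$ of degree at most $p$. Also, $E_+E_-=\prod_j(1-s_j^2\lambda)$. Put

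$$
Z=\frac N{E_+E_-}=\frac12\Big(\frac{E_+}{E_-}+\frac{E_-}{E_+}\Big).
$$

On $[0,1]$ we have $|E_+/E_-|=1$, so $|Z|\le1$. At $\lambda=-\kappa^{-2}$, choose the root with $i\sqrt\lambda=1/\kappa$. The $j$-th factor of $E_+/E_-$ is then $\exp\big(2\operatorname{artanh}(\nu_j/\sqrt{1+\kappa^2})\big)$, which gives (3).

The $s_j$ are distinct and $Z(0)=1$. Partial fractions therefore give the stated form, with

$$
c_j=\frac{N(s_j^{-2})}{\prod_{l\ne j}(1-s_l^2/s_j^2)}\quad(j\ge1),\qquad c_0=1-\sum_{j\ge1}c_j .
$$

Let $\sigma=1$. Then $s_j^{-2}\in[2,4]$, so $|N(s_j^{-2})|\le(\sqrt3+2)^{2p}$. The denominator has modulus

$$
\frac{(j-1)!\,(p-j)!}{(p+j)^{p-1}}\ \ge\ \frac{(p-1)!}{(4p)^{p-1}}\ \ge\ (4e)^{1-p}.
$$

This proves the bound on the coefficients. ∎

### A.1 Proof of Theorem 3.1(b)

Let $A=M_P^\top M_P/\kappa^2$, whose spectrum lies in $[0,1]$. The minimizer of the average of (4) satisfies

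$$
y_j=\tfrac{s_j}\kappa M_Px_j,\qquad x_j=(I-s_j^2A)^{-1}b_P.\tag{6}
$$

We also have the identity

$$
\sum_{j=1}^p\frac{\hat c_j}{1-s_j^2\lambda}=\frac{1-Z(\lambda)/Z_0}{1+\kappa^2\lambda}.\tag{7}
$$

Indeed, the singularity at $-\kappa^{-2}$ is removable, both sides have the same principal part at each $s_j^{-2}$, and both vanish at infinity.

By (2), (6), and (7), the output is $(I-Z(A)/Z_0)x_P^*$. Its error is at most $\|x_P^*\|/Z_0\le\Delta_P/Z_0$. Since $\tanh\theta=(1+\kappa^2)^{-1/2}$, formula (3) gives $Z_0\to\cosh(2p\theta)>\frac12e^{2p\theta}$ as $\sigma\to0$. ∎

### A.2 Proof of Theorem 3.2(b)

**Accuracy.** In step 2 of Algorithm 2 we have $x_0^l=z_l$, and (6) gives $\sum_{j=0}^pc_jx_j^l=Z(A)z_l$. Thus $z_l=T_l(Z(A))z_0$. By (5) and (7), the output equals

$$
\Big(I-\frac{T_R(Z(A))}{T_R(Z_0)}\Big)x_P^* .
$$

Since $1-s_j^2\ge\frac12$ and $1+\kappa^2\le2\kappa^2$, formula (3) gives $Z_0\ge\cosh(p/\kappa)$. The relative error is therefore at most $1/\cosh(pR/\kappa)\le2e^{-pR/\kappa}$.

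**Boundedness.** The Hessian of every call is at least $I$. We check the other three conditions of Definition 2.2.

Since $\kappa^2|\hat c_j|\le|c_j|$, each $z_l$ is a linear function of the variables of at most two calls, with coefficients $e^{O(p)}$. Each call enters at most two of the $z_l$. Hence the cross derivatives, and the linear map from all variables to $(z_0,\dots,z_{R-1})$, have norm $e^{O(p)}$.

At the solution, $\|z_l\|\le\|z_0\|\le e^{O(p)}$. By (6), the variables of each call have norm $e^{O(p)}$, and so do the client gradients.

Finally, $Z_0\ge1+1/(2\kappa^2)$ implies $1-1/Z_0\ge1/(3\kappa^2)$. So $|G|\le6$ on $[-1,1]$, and Parseval's identity gives $\sum_l\gamma_l^2\le72$. The decoder therefore has norm $e^{O(p)}$.

**Parameters.** We have shown that the reduction is $C_0^p$-bounded for an absolute constant $C_0>1$. For $\Lambda\ge C_0$, choose

$$
n=\lceil\kappa\log(2/\epsilon)\rceil,\qquad p=\min\{n,\lfloor\log\Lambda/\log C_0\rfloor\},\qquad R=\lceil n/p\rceil .
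$$

The error is at most $\epsilon$, and $k\le(2p+1)Rd\le6nd$. Either $R=1$ or $R\le1+2n\log C_0/\log\Lambda$. ∎

## B Proofs for the Lower Bounds

Fix an $\epsilon$-accurate reduction for $\mathcal Q(d,\kappa)$ with $k<d^2$ variables. Set $r=d-\lfloor\sqrt k\rfloor\ge1$, and fix $\bar\kappa\in(0,\kappa)$. Let $V_u:\mathbb R^k\to\mathbb R^k$ stack the gradients $V_{1,u},\dots,V_{R,u}$.

### B.1 A Segment of Populations with One Solution

**Lemma B.1.** There exist a matrix $M$ whose $r$ largest singular values all equal $\bar\kappa$, populations $P_t$ depending affinely on $t\in[-1,1]$, and a point $w^\circ$ such that, for all $t\in[-1,1]$,

$$
M_{P_t}=tM,\qquad b_{P_t}=0,\qquad w(P_t)=w^\circ .
$$

The Jacobian $S(t):=DV_{P_t}(w^\circ)$ is affine in $t$ and block lower triangular. Its diagonal blocks $S_{jj}(t)$ are symmetric positive definite on $[-1,1]$.

*Proof.* We use the Borsuk–Ulam theorem: a continuous odd map from the sphere $\mathbb S^{q}$ to $\mathbb R^{q'}$ has a zero whenever $q'\le q$.

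*Populations with a prescribed mean.* Choose a polytope that contains the spectral-norm ball of radius $\bar\kappa$ and lies in the ball of radius $\kappa$. Triangulate it, and regard each vertex as a client with $b=0$. Barycentric coordinates give a continuous map $M\mapsto P[M]$ into the populations on this finite set, with $M_{P[M]}=M$.

*A test for equal singular values.* For a singular value decomposition $M=\sum_j\sigma_ju_jv_j^\top$ in decreasing order, let

$$
X(M)=\sum_j\max\{\sigma_j-\sigma_r,0\}\,u_jv_j^\top .
$$

This is $M$ minus its Frobenius projection onto the spectral-norm ball of radius $\sigma_r(M)$. Hence $X$ is well defined, continuous, and odd. It has rank at most $r-1$, and it vanishes exactly when $\sigma_1=\sigma_r$.

Let $n=d^2-(d-r+1)^2$. We claim that some linear map $\Pi:\mathbb R^{d\times d}\to\mathbb R^n$ annihilates no nonzero matrix of rank at most $r-1$. This is trivial for $r=1$. Otherwise, such matrices $Y$ of unit Frobenius norm form finitely many manifolds of dimension at most $n-1$. The pairs $(Y,\Pi)$ with $\Pi Y=0$ then form finitely many manifolds of dimension at most $(n-1)+(nd^2-n)<nd^2$. Their projection to the space of maps $\Pi$ has measure zero, which proves the claim.

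*The odd map.* On $\{\|M\|=\bar\kappa\}\cong\mathbb S^{d^2-1}$, consider

$$
M\ \longmapsto\ \big(w(P[M])-w(P[-M]),\ \ \Pi X(M)\big)\in\mathbb R^{k+n}.
$$

This map is odd, and it is continuous by (R3). Moreover,

$$
k+n=d^2+k-(\lfloor\sqrt k\rfloor+1)^2\le d^2-1 .
$$

So the map has a zero $M$. At this zero $X(M)=0$ and $w(P[M])=w(P[-M])=:w^\circ$.

*The segment.* Let $P_t=\frac{1+t}2P[M]+\frac{1-t}2P[-M]$. Averaging (R2) at the two endpoints gives $V_{P_t}(w^\circ)=0$ and $S_{jj}(t)\succ0$. The blocks $S_{jj}(t)$ are Hessians, hence symmetric. The matrix $S(t)$ is block lower triangular because call $j$ does not involve later variables. In particular, $S(t)$ is invertible on $[-1,1]$.

The set $\{t:w(P_t)=w^\circ\}$ contains $\pm1$ and is closed by (R3). It is open in $[-1,1]$ by (R3) and the local uniqueness in the implicit function theorem. It is therefore all of $[-1,1]$. ∎

### B.2 Response to a Small Group of Clients

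Let $D=D\psi(w^\circ)$ and $K(t)=(I+t^2M^\top M)^{-1}$.

**Lemma B.2.** For every population $Q$ of clients with $M_u=0$, and every $t\in[-1,1]$,

$$
\|DS(t)^{-1}V_Q(w^\circ)+K(t)b_Q\|\le\epsilon\|b_Q\|.\tag{8}
$$

Consequently, there is a matrix $B\in\mathbb R^{k\times d}$ with $\|DS(t)^{-1}B-K(t)\|\le\epsilon$ on $[-1,1]$.

*Proof.* Accuracy at $P_t$ gives $\psi(w^\circ)=0$. The population $P_{t,s}=(1-s)P_t+sQ$ has $\Delta=s\|b_Q\|$ and solution $sK(t)b_Q+O(s^2)$. By the implicit function theorem and (R3), as $s\downarrow0$,

$$
w(P_{t,s})=w^\circ-sS(t)^{-1}V_Q(w^\circ)+o(s).
$$

Insert this in the accuracy condition, divide by $s$, and let $s\downarrow0$. This gives (8).

Let $e_1,\dots,e_d$ be the coordinate vectors. For $\beta\in[-1/d,1/d]^d$, let $Q_\beta$ put mass $(1/d\pm\beta_j)/2$ on the client $(0,\pm e_j)$. Then $b_{Q_\beta}=\beta$, and $V_{Q_\beta}(w^\circ)=v_0-B\beta$ for some $v_0$ and $B$ independent of $t$. Taking $\beta=0$ in (8) shows that $DS(t)^{-1}v_0=0$. Taking general $\beta$ gives the second claim. ∎

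### B.3 Approximation with Real Poles

**Lemma B.3.** Let $S(t)$ be a real $k\times k$ matrix, affine in $t$, whose determinant has only real zeros and none in $[-1,1]$. Suppose that $H(t)=D'S(t)^{-1}B'$ is $r\times r$, with $D'$ and $B'$ constant, and that

$$
\Big\|H(t)-\frac{I_r}{1+\bar\kappa^2t^2}\Big\|\le\epsilon\qquad\text{on }[-1,1].
$$

Then $\epsilon\ge\dfrac{\bar\kappa^2}{4(1+\bar\kappa^2)}\,\rho^{k/r}$, where $\rho=\exp(-\operatorname{arcsinh}(1/\bar\kappa))$.

*Proof.* By hypothesis,

$$
\det S(t)=\det S(0)\prod_{j=1}^k\Big(1+\frac{2a_j}{1+a_j^2}\,t\Big)
$$

for some $a_j\in(-1,1)$, where $a_j=0$ is allowed. Substituting $t=(\zeta+\zeta^{-1})/2$ gives

$$
\det(\zeta S(t))=\det S(0)\prod_{j=1}^k\frac{(\zeta+a_j)(1+a_j\zeta)}{1+a_j^2}.\tag{9}
$$

Define

$$
\omega(\zeta)=\frac{\zeta^2+\rho^2}{1+\rho^2\zeta^2},\qquad\varphi(\zeta)=\frac{\omega(\zeta)}{1+\bar\kappa^2t^2}=\frac{(1-\rho^2)^2\zeta^2}{(1+\rho^2\zeta^2)^2}.
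$$

The last equality uses $\rho^{-1}-\rho=2/\bar\kappa$. Consider the rational function

$$
F(\zeta)=\prod_{j=1}^k\frac{\zeta+a_j}{1+a_j\zeta}\ \cdot\ \det\big(\varphi(\zeta)I_r-\omega(\zeta)H(t)\big).
$$

By (9) and the Schur complement formula, $F$ is a constant multiple of

$$
\prod_{j=1}^k(1+a_j\zeta)^{-2}\ \det\begin{pmatrix}\zeta S(t)&\zeta\omega(\zeta)B'\\ D'&\varphi(\zeta)I_r\end{pmatrix}.
$$

Since $\zeta S(t)$ is a polynomial in $\zeta$, the function $F$ has no poles in the closed unit disc.

On the unit circle, $t\in[-1,1]$, and $\omega$ and each factor $(\zeta+a_j)/(1+a_j\zeta)$ have modulus one. So $|F|\le\epsilon^r$ on the circle. By the maximum principle, the same bound holds in the disc.

Now take $\zeta=i\rho$. Here $t=-i/\bar\kappa$ is not real, so $H(t)$ is finite, while $\omega=0$. Furthermore,

$$
|\varphi(i\rho)|=\frac{\rho^2}{(1+\rho^2)^2}=\frac{\bar\kappa^2}{4(1+\bar\kappa^2)},\qquad\Big|\frac{i\rho+a_j}{1+ia_j\rho}\Big|^2=\frac{\rho^2+a_j^2}{1+a_j^2\rho^2}\ge\rho^2 .
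$$

Hence $\epsilon^r\ge|F(i\rho)|\ge\rho^k|\varphi(i\rho)|^r$. ∎

### B.4 Proof of Theorem 3.1(a) and the Final Claim

Each diagonal block can be written as

$$
S_{jj}(t)=S_{jj}(0)^{1/2}(I+tY_j)S_{jj}(0)^{1/2}
$$

with $Y_j$ symmetric. So $\det S(t)=\prod_j\det S_{jj}(t)$ has only real zeros. By Lemma B.1, none lies in $[-1,1]$.

Let the columns of $W\in\mathbb R^{d\times r}$ be orthonormal right singular vectors of $M$ with singular value $\bar\kappa$. Then $W^\top K(t)W=I_r/(1+\bar\kappa^2t^2)$. By Lemma B.2, we may apply Lemma B.3 with $D'=W^\top D$ and $B'=BW$. Letting $\bar\kappa\uparrow\kappa$ and using $\kappa\ge1$ proves (a).

For the final claim, let $\epsilon\le1/16$. If $\epsilon=0$, then (a) forces $k\ge d^2$. Otherwise, either $k>d^2/4$, or $r\ge d/2$ and (a) gives

$$
k\ge\frac d{2\theta}\log\frac1{8\epsilon}\ge\frac{d\kappa}8\log\frac1\epsilon .
$$

In the other direction, part (b) gives $k\le\frac d\theta\log\frac2\epsilon+2d$. The loss $\frac12\|\hat M-M_u\|_F^2+\frac12\|\hat b-b_u\|^2$, with decoder $(I+\hat M^\top\hat M)^{-1}\hat b$, is exact and has $d^2+d$ variables. ∎

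### B.5 Proof of Theorem 3.2(a)

Take $\bar\kappa\in(1,\kappa)$, and let $v$ be a unit top right singular vector of $M$. Let $Q$ consist of the single client $(0,v)$, and put

$$
\xi=V_Q(w^\circ),\qquad h(t)=-v^\top DS(t)^{-1}\xi .
$$

By (8), $|h(t)-(1+\bar\kappa^2t^2)^{-1}|\le\epsilon$ on $[-1,1]$. Applying Definition 2.2 to $P_{t,s}$ and letting $s\downarrow0$ shows that every block of $\xi$ has norm at most $\Lambda$.

**A bound for complex $t$.** Let $t\in\mathbb C$ with $|t|\le1$. The coefficients of $S_{jj}(t)$ are real symmetric, so its Hermitian part is $S_{jj}(\operatorname{Re}t)\succeq I$. Thus $\|S_{jj}(t)^{-1}\|\le1$. Since $S(t)=\frac{1+t}2S(1)+\frac{1-t}2S(-1)$, the part of block row $j$ to the left of the diagonal has norm at most $2\Lambda$.

For $z=S(t)^{-1}\xi$, forward substitution gives $\|z_j\|\le\Lambda+2\Lambda\|z_{<j}\|$. It follows that $1+\|z_{\le j}\|\le3\Lambda(1+\|z_{<j}\|)$. Together with $\|D\|\le\Lambda$, this yields

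$$
1+|h(t)|\le\Gamma:=(3\Lambda)^{R+1}.
$$

**Comparison at the pole.** The function

$$
F(t)=h(t)\,\frac{\bar\kappa t-i}{\bar\kappa t+i}-\frac1{(\bar\kappa t+i)^2}
$$

is holomorphic near the closed upper half-disc, where $|F|\le\Gamma$. On $[-1,1]$ we have $|F|=|h-(1+\bar\kappa^2t^2)^{-1}|\le\epsilon$. Also, $F(i/\bar\kappa)=1/4$.

Let $\alpha(t)$ be the angle that $[-1,1]$ subtends at $t$. The bounded harmonic function $\chi=2(1-\alpha/\pi)$ equals $0$ on the diameter and $1$ on the arc. The maximum principle for the subharmonic function $\log|F|$ gives $|F|\le\epsilon^{1-\chi}\Gamma^{\chi}$ in the half-disc. At the point $i/\bar\kappa$,

$$
\chi=\frac4\pi\arctan\frac1{\bar\kappa}\le\frac4{\pi\bar\kappa}.
$$

Hence $\Gamma\ge\epsilon(4\epsilon)^{-\pi\bar\kappa/4}$. Let $\bar\kappa\uparrow\kappa$. For $\epsilon\le1/16$ and $\kappa\ge4$, we obtain

$$
\log\Gamma\ge\Big(\frac{\pi\kappa}8-1\Big)\log\frac1\epsilon\ge\frac\kappa8\log\frac1\epsilon .\qquad∎
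$$

## C Proofs for General Nested Problems

### C.1 Merging Several Calls into One

**Lemma C.1.** For $j=1,\dots,n$, let $q_{j,u}(w_1,\dots,w_j)$ be $C^2$. Assume $\|\nabla^2q_{j,u}\|\le\bar\ell$ and $\nabla^2_{w_j}q_{j,u}\succeq\mu I$ for constants $\bar\ell,\mu>0$ independent of $u$. Let $\bar w(P)$ be obtained by minimizing $q_{1,P},\dots,q_{n,P}$ in turn, each over its last block. Then for every $\delta>0$ there is $\eta\in(0,1)$ such that each loss

$$
L_u(w)=\sum_{j=1}^n\eta^{2j}\big[q_{j,u}(w_{<j},w_j)-q_{j,u}(w_{<j},0)\big]
$$

is smooth and strongly convex, and the minimizer $w(P)$ of $L_P$ satisfies $\|w(P)-\bar w(P)\|\le\delta\|\bar w(P)\|$ for all $P$.

*Proof.* Each bracket has Hessian of norm at most $2\bar\ell$. Change to the variables $\eta^aw_a$. For $a,b\le j$, the $(a,b)$ Hessian block of the $j$-th summand then carries the factor $\eta^{2j-a-b}$. This factor is at most $\eta$ unless $a=b=j$. So the Hessian in these variables is at least $(\mu-O(\eta))I$, which proves strong convexity for small $\eta$.

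The gradient of the $l$-th bracket in $w_{<l}$ has norm at most $\bar\ell\|w_l\|$. Stationarity of $L_P$ in $w_j$ at $w=w(P)$ therefore gives

$$
\|\nabla_{w_j}q_{j,P}(w_{<j},w_j)\|\le n\bar\ell\eta^2\|w\| .
$$

Strong convexity in the last block implies

$$
\mu\|w_j-\bar w_j\|\le\|\nabla_{w_j}q_{j,P}(\bar w_{<j},w_j)\|\le n\bar\ell\eta^2\|w\|+\bar\ell\|w_{<j}-\bar w_{<j}\| .
$$

By induction on $j$, we get $\|w-\bar w\|\le C\eta^2\|w\|$, with $C$ depending only on $n,\bar\ell,\mu$. Since $\|w\|\le\|\bar w\|+\|w-\bar w\|$, a small enough $\eta$ gives the claim. ∎

### C.2 A Hypergradient in Three Calls

Fix $0<\gamma\le\min\{1,\ \mu_g/(2\ell),\ 1/(6\ell)\}$. Given $x$, minimize the averages of

$$
g_u(x,y),\qquad g_u(x,y')+\gamma f_u(x,y'),\qquad\tfrac12\|h\|^2-\gamma^{-2}\Psi_u(x+\gamma^2h)\tag{10}
$$

over $y$, $y'$, and $h$ in turn, where

$$
\Psi_u(x'):=f_u(x',y')+\gamma^{-1}\big(g_u(x',y')-g_u(x',y)\big).
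$$

Note that $\|\nabla^2_{x'}\Psi_u\|\le3\ell/\gamma$. So the three losses are strongly convex in their own variables, with moduli $\mu_g$, $\mu_g/2$, and $1/2$. For fixed $\gamma$, their joint Hessians are bounded uniformly in $u$.

**Lemma C.2.** Under Assumptions A and B, the minimizers in (10) satisfy

$$
\|y\|+\|y'\|+\|h\|\le C(\Delta_P+\|x\|),\qquad\|h-\nabla\Phi_P(x)\|\le C\gamma(\Delta_P+\|x\|),
$$

where $C$ depends only on $\ell,\mu_g,\kappa$.

*Proof.* We omit the subscript $P$ and let $C$ change from line to line. Put $e=\nabla_yf(x,y)$. Strong convexity and smoothness give

$$
\|y\|\le\frac{\Delta+\ell\|x\|}{\mu_g},\qquad\|e\|\le\Delta+\ell(\|x\|+\|y\|),\qquad\|y'-y\|\le\frac{2\gamma\|e\|}{\mu_g}.
$$

Let $H$ and $J$ denote $\nabla_y^2g$ and $\nabla_{xy}^2g$ at $(x,y)$. Let $\tilde H$ and $\tilde J$ be their averages along the segment to $(x,y')$. Subtracting the first two optimality conditions gives $\tilde H(y'-y)=-\gamma\nabla_yf(x,y')$. Therefore

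$$
\nabla\Psi(x)=\nabla_xf(x,y')-\tilde J\tilde H^{-1}\nabla_yf(x,y').
$$

Implicit differentiation gives $\nabla\Phi(x)=\nabla_xf(x,y)-JH^{-1}e$. Hence

$$
\|\nabla\Psi(x)-\nabla\Phi(x)\|\le C\|y'-y\|+\|\tilde J\tilde H^{-1}-JH^{-1}\|\,\|e\| .
$$

In case (i) of (A2), the last term is at most $C\|y'-y\|$, because $\nabla^2g$ is Lipschitz and $\|e\|\le\ell$. In case (ii), the matrix difference vanishes. In case (iii), $e=0$. In all cases the right side is at most $C\gamma(\Delta+\|x\|)$.

Finally, $h=\nabla\Psi(x+\gamma^2h)$, so $\|h-\nabla\Psi(x)\|\le3\ell\gamma\|h\|$. In particular, $\|h\|\le2\|\nabla\Psi(x)\|$. Both claims now follow from $\|\nabla\Phi(x)\|\le\Delta+(1+\kappa^2)\|x\|$. ∎

### C.3 Proof of Theorem 3.3

Let $L_\Phi=1+\kappa^2$. After $n_0$ gradient evaluations started from $x^0$, Nesterov's accelerated method returns a point $x$ with

$$
\Phi_P(x)-\Phi_P(x_P^*)\le\frac{2L_\Phi\|x^0-x_P^*\|^2}{(n_0+1)^2}
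$$

(Beck & Teboulle, 2009, Theorem 4.4). By strong convexity, $n_0=\lceil4\sqrt{L_\Phi}\rceil$ evaluations halve the distance to $x_P^*$.

Start from $0$ and perform $\lceil\log_2(2/\epsilon)\rceil$ such runs, each beginning where the last ended. Since $\|x_P^*\|\le\Delta_P$, the final error is at most $\epsilon\Delta_P/2$. Let $n$ be the total number of evaluations. Every query point, and the output, is a linear combination of earlier gradients with coefficients independent of $P$.

Replace each gradient by the vector $h$ from (10), using new variables $(y,y',h)$ each time. This gives $3n$ calls, $n(d_1+2d_2)$ variables, and a linear decoder $\psi$. By Lemma C.2 and induction over the $n$ evaluations, the successive minimizers satisfy

$$
\|\bar w(P)\|\le C'\Delta_P,\qquad\|\psi(\bar w(P))-x_P^*\|\le(\epsilon/2+C'\gamma)\Delta_P ,
$$

with $C'$ independent of $P$ and $\gamma$. Fix $\gamma$ with $C'\gamma\le\epsilon/4$.

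The query points are linear in earlier variables, so the $3n$ losses meet the hypotheses of Lemma C.1. Apply that lemma with $\delta$ so small that $\delta C'\|\psi\|\le\epsilon/4$. The resulting one-call reduction is $\epsilon$-accurate. ∎

### C.4 Proof of Corollaries 3.1–3.3

In each case the class contains a form of Example 1, so Theorem 3.1 gives the lower bound. The class also satisfies Assumptions A and B, so Theorem 3.3 gives the upper bound. The parameters are as follows.

**Bilevel.** The class contains the bilevel form of $\mathcal Q(d,\kappa_g-1)$. The map $y_P^*$ is affine with slope at most $\kappa_g$. Hence $I\preceq\nabla^2\Phi_P\preceq2(1+\kappa_g^2)I$.

**Minimax.** The class contains the minimax form of $\mathcal Q(d,\sqrt{\kappa_f^2-1})$. At $(x,y_P^*(x))$,

$$
\nabla^2\Phi_P=\nabla_x^2f_P+\nabla_{xy}^2f_P\,(-\nabla_y^2f_P)^{-1}\,\nabla_{yx}^2f_P .
$$

This matrix lies between $I$ and $(\kappa_f+\kappa_f^2)I$.

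**Compositional.** The class contains the compositional form of $\mathcal Q(d,\kappa)$, and its inner functions are quadratic. Since $\Phi_P(x)=f_P(x,M_Px)$, we have $I\preceq\nabla^2\Phi_P\preceq2(1+\kappa^2)I$. ∎
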